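# Tier Balancing Without Case Tables: Short Proofs of the One-step Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

Tier Balancing (Tang, Chen, Liu, and Zhang, 2023) asks that repeated decisions remove the dependence of a latent tier on a protected feature. Its one-step theory consists of three theorems, originally proved with six case tables and thirty double integrals. In this paper, we give a short, self-contained treatment of all three. We show that, under the original assumptions, the higher of an individual's two potential tiers has the positive label and the lower has the negative label. A perfect predictor therefore widens the gap between them almost surely, which strengthens the original statement about the mean. One elementary identity recovers the original inequality without the law of the labels, and gives an exact criterion for Counterfactual Fair predictors. Finally, the theorem on one-step attainability needs a correction as printed, and we prove the corrected version as an equivalence.

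## 1 Introduction

A decision changes the circumstances of the person who receives it. A policy that looks fair today may therefore leave groups further apart tomorrow, and judging it requires a model of that response.

The literature approaches this issue in several ways: static criteria constrain the current decision, e.g., *Equalized Odds* (Hardt et al., 2016) and *Counterfactual Fairness* (Kusner et al., 2017); dynamic analyses follow scores or qualifications over time (Liu et al., 2018; Zhang et al., 2020; Jabbari & Wang, 2026); and lookahead criteria constrain an individual's future counterfactual status (Zuo et al., 2024).

Tang et al. (2023), henceforth TCLZ, place the fairness requirement on a latent causal factor called the tier. Their Theorem 4.1 says that one step balances the tier only in special circumstances. Their Theorem 4.2 says that a perfect predictor increases the imbalance, and their Theorem 4.3 says that a Counterfactual Fair predictor can decrease it. The proofs enumerate the combinations of decisions and labels and, for the last two theorems, integrate piece by piece. We replace these arguments, keeping the theorem numbers and using none of the results of TCLZ. Our contributions are the following:

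- We prove Theorem 4.2 from an ordering property of the labels, with an almost sure conclusion. We exclude only the case in which tiers never move, where the strict inequality is false. We also prove, without the label law, the inequality that the original calculation addresses.
- We prove Theorem 4.3 by symmetry and one identity, and sharpen its sufficient condition to an exact one.
- We correct Theorem 4.1, which is false as printed, and derive the corrected statement from a property of the function $\min\{1,\cdot\}$.

## 2 Problem Setup

In this section, we restate the model of TCLZ for a single time step. Section 2.1 gives the dynamics, and Section 2.2 gives the measure of progress and the distributional assumption.

### 2.1 Causal Modeling of One Step

The protected feature $A\in\{0,1\}$ and the exogenous term $E$ are independent root causes, and $\pi_a:=P(A=a)>0$ for both $a$. A value of $E$ represents an individual. Setting the protected feature to $a$ gives that individual a tier $H_a\in(0,1]$, a ground truth label $Y_a\in\{0,1\}$, and a decision $D_a\in\{0,1\}$, all functions of $E$. In the notation of TCLZ,
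$$H_a=f_t(a,E_t),\qquad Y_a=g_t^{Y^{\text{(ori)}}}(a,E_t),\qquad D_a=g_t^D(a,E_t).$$
The realized variables are $H=H_A$, $Y=Y_A$, and $D=D_A$. A prime marks the next time step.

**Assumption 2.1 (Multiplicative update; TCLZ, Assumptions 3.3 and 3.4).** The protected feature does not change, and for constants $\alpha_D,\alpha_Y\in[0,\frac12)$,
$$H_a'=\min\{1,M_aH_a\},\qquad M_a=1+\alpha_D(2D_a-1)+\alpha_Y(2Y_a-1).$$

We write $s:=\alpha_D+\alpha_Y$ throughout.

**Assumption 2.2 (Bernoulli labels; TCLZ, Equation 2).** $P(Y=1\mid H)=H$.

Assumption 2.2 belongs to the specified dynamics under which TCLZ state all three theorems.

### 2.2 The Single-step Tier Imbalance Reduction

The change in an individual's gap, and its mean, are
$$\delta:=|H_1'-H_0'|-|H_1-H_0|,\qquad \Delta:=\mathbb E[\delta].$$
The number $\Delta$ is the *Single-step Tier Imbalance Reduction* term of TCLZ, and progress means $\Delta<0$. As in their Section 3.2.1 and their proofs, the next tier is *balanced* when it is not a function of the protected feature, i.e., when $H_0'=H_1'$.

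A *stratum* is an event of positive probability obtained by fixing the value of $(D_0,D_1,Y_0,Y_1)$.

**Assumption 2.3 (Two-triangle density; TCLZ, Assumption 3.6).** Given any stratum, $(H_0,H_1)$ has a density on $(0,1]^2$ that is constant on each of the triangles $\{H_0\le H_1\}$ and $\{H_0>H_1\}$. The two constants may depend on the stratum and sum to $2$. The first is the larger if $Y_0<Y_1$, and the second is the larger if $Y_0>Y_1$.

TCLZ also assume that $H$, $Y$, and $D$ depend on $A$. We will not need this.

## 3 Characterizing Labels and Capped Tiers

In this section, we state the two facts that replace the case analysis. All proofs are in Appendix C.

### 3.1 The Order of the Labels

**Proposition 3.1.** *Under Assumptions 2.2 and 2.3, almost surely the lower of the tiers $H_0,H_1$ has label $0$ and the higher has label $1$.*

The reason is that each triangle has one side on which the lower tier is $0$ and one side on which the higher tier is $1$. The Bernoulli law determines the labels near these sides, and the labels are constant on a stratum.

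### 3.2 The Mean Distance to a Capped Tier

**Proposition 3.2.** *Let $V$ be uniform on $(0,1]$, let $X\in[0,1]$ be independent of $V$, and let $m\ge1$. Then*
$$\mathbb E\,\big|X-\min\{1,mV\}\big|=1-\mathbb E[X]+\frac{\mathbb E[X^2]-\frac12}{m}.\tag{1}$$

For uniform $X$ and $m=1$, this gives the classical Gini mean difference $\frac13$ of the uniform distribution.

## 4 One-step Analysis Without Case Tables

In this section, we first determine when one step balances the tier. We then determine the sign of $\Delta$ for the two predictors studied by TCLZ.

### 4.1 Attaining Balance in One Step

**Theorem 4.1.** *Under Assumption 2.1, an individual has $H_0'=H_1'$ if and only if*
$$\text{(R)}\quad \frac{H_0}{H_1}=\frac{M_1}{M_0}\qquad\text{or}\qquad\text{(C)}\quad H_0\ge\frac1{M_0}\ \text{ and }\ H_1\ge\frac1{M_1}.$$
*If (C) holds and (R) fails, then the pairs $(D_0,Y_0)$ and $(D_1,Y_1)$ satisfy one of the following:*

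- *(i) they are $(1,1)$ and $(1,0)$ in some order, and $\alpha_D\ge\alpha_Y$;*
- *(ii) they are $(1,1)$ and $(0,1)$ in some order, and $\alpha_D\le\alpha_Y$;*
- *(iii) they are equal.*

*Moreover, if $(H_0,H_1)$ has a density and $P\big(\min\{H_0,H_1\}<\frac1{1+s}\big)>0$, then no policy balances the tier in one step.*

Condition (R) is Condition (1) of TCLZ with the signs specified. Cases (i) and (ii) give their Conditions (2)–(5), and (C) gives the tier intervals listed in their Appendix C.2. Their statement omits case (iii) and the tie $\alpha_D=\alpha_Y$. Appendix B.1 shows that both must be included.

### 4.2 Getting Closer to Balance

#### 4.2.1 The Perfect Predictor

**Theorem 4.2.** *Suppose that Assumptions 2.1 and 2.3 hold, that $s>0$, and that $D_a=Y_a$ for both $a$.*

*(a) Under Assumption 2.2, $\delta\ge s\min\{H_0,H_1\}>0$ almost surely. In particular, $\Delta>0$.*

*(b) Even without Assumption 2.2, every stratum $S$ with $Y_0\ne Y_1$ satisfies*
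$$\mathbb E[\delta\mid S]\ \ge\ \gamma\,\frac{5s^2}{6(1+s)}+(1-\gamma)\,\frac s3\ >\ 0,$$
*where $\gamma\in[0,1]$ is the smaller of its two density constants.*

Part (a) is the theorem of TCLZ with a stronger conclusion. The condition $s>0$ is unavoidable, since $s=0$ leaves every tier fixed.

The original calculation sums only over the strata with $Y_0\ne Y_1$ and does not use the label law. Part (b) shows that this sum is positive for every admissible choice of density constants. Proposition 3.1 supplies the justification, absent from the original proof, for discarding the other strata.

#### 4.2.2 The Counterfactual Fair Predictor

**Theorem 4.3.** *Suppose that Assumptions 2.1 and 2.3 hold, that $\alpha_Y=0$ and $\alpha:=\alpha_D>0$, and that $D_0=D_1$. Put $p_d:=P(D_0=D_1=d,\ Y_0\ne Y_1)$. Then*
$$\mathbb E\big[\delta\,\mathbf 1\{Y_0\ne Y_1\}\big]=\frac\alpha3\left(\frac{1-\alpha}{(1+\alpha)^2}\,p_1-p_0\right).\tag{2}$$
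*This quantity is negative whenever $p_1<(1+\alpha)^3p_0$, and under Assumption 2.2 it equals $\Delta$.*

TCLZ assume $p_1/p_0<\frac{27}8$ and $(p_1/p_0)^{1/3}-1<\alpha<\frac12$, so their theorem follows. Equation 2 also gives the exact criterion for progress, namely $(1-\alpha)p_1<(1+\alpha)^2p_0$.

## 5 Conclusion and Future Work

In this paper, we derive the one-step theory of Tier Balancing from the form of the cap, the order of the labels, and one mean-distance identity. The argument also shows that the two-triangle assumption strongly restricts the labels. It would be useful to determine the sign of $\Delta$ for more flexible families of tier distributions, especially families that the update preserves.

## A Detailed Discussions on Related Works

In this section, we compare our proofs with the original ones and then with neighboring work.

### A.1 The Original Proofs

The model and the original forms of all three theorems are due to TCLZ. Theirs are the only earlier proofs we know of.

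| Result | Proof in TCLZ | Proof here |
|---|---|---|
| Theorem 4.1 | Three tables of sixteen cases | Equality of two capped numbers |
| Theorem 4.2 | Three further tables, twelve subcases, fourteen double integrals, two derivative sign checks | Proposition 3.1 and a pointwise inequality for (a); one use of Equation 1 for (b) |
| Theorem 4.3 | Sixteen double integrals | Symmetry and Equation 1 |

Our proof of Theorem 4.1 makes once the comparison that TCLZ make row by row. The other two proofs take a different route from theirs.

In Theorem 4.3, TCLZ obtain $\alpha/(3(1+\alpha)^3)$ as the coefficient of $p_1$. This equals the contribution of the region where neither tier reaches the cap. The full coefficient, given in Equation 2, is smaller by the factor $1-\alpha^2$, so their sufficient condition remains valid.

### A.2 Related Notions and Tools

Zuo et al. (2024) also compare an individual's counterfactual gap before and after a decision, under different dynamics. Their relaxed criterion asks that the gap shrink almost surely, and Theorem 4.2(a) gives the opposite behavior. Silva (2024) discusses the difference between counterfactual invariance and statistical independence, which matters in Appendix B.1.

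The word "stratum" follows Frangakis & Rubin (2002). Splitting a uniform component off a density, as we do for Theorem 4.2(b), is the standard minorization device associated with Doeblin. Equation 1 is an elementary computation for which we claim no novelty.

## B Additional Results and Discussions

In this section, we show that our changes to the original statements are necessary, and we discuss the label law. The proofs in Appendix C do not depend on this section.

### B.1 The Correction to Theorem 4.1

**Case (iii) is needed.** Let $\alpha_D=\frac13$ and $\alpha_Y=0$, so that the multipliers are $\frac23$ and $\frac43$. Take two equally likely types of individuals,
$$(H_0,H_1,D_0,D_1)=\big(\tfrac14,\tfrac12,1,0\big)\quad\text{and}\quad\big(\tfrac34,1,1,1\big).$$
Put $Y_a=\mathbf 1\{W\le H_a\}$ with an independent uniform $W$. Then Assumption 2.2 holds, and $H$, $Y$, and $D$ all depend on $A$. One step balances the tier, since $H_0'=H_1'$ equals $\frac13$ for the first type and $1$ for the second.

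Now consider the second type with $W\le\frac34$. The ratio $H_0/H_1=\frac34$ is not in $\{\frac12,1,2\}$, so Condition (1) of TCLZ fails. All decisions and labels equal $1$, so Conditions (2)–(5) fail too. The printed theorem is therefore false, even if the condition is allowed to vary between individuals.

**The tie is needed.** Let $\alpha_D=\alpha_Y=\frac14$, $(H_0,D_0,Y_0)=(1,1,0)$, and $(H_1,D_1,Y_1)=(\frac9{10},1,1)$. Both next tiers equal $1$, although $\frac{10}9$ is not a ratio of two multipliers.

**The meaning of balance matters.** TCLZ define balance by statistical independence, but work with $H_0'=H_1'$. Independence alone does not imply (R) or (C). To see this, take $\alpha_D=\frac13$, $\alpha_Y=0$, $(D_0,D_1)=(1,0)$, and $(H_0,H_1)=(\frac38U,\frac34V)$ with $U,V$ independent and uniform. Then $H_0'=U/2$ and $H_1'=V/2$ have the same law but differ almost surely.

### B.2 The Role of the Label Law

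The hypotheses of Theorem 4.2(a) can hold together with the dependence hypotheses of TCLZ. Let $\pi_0=\pi_1=\frac12$, give $(H_0,H_1)$ density $\frac32$ on $\{H_0\le H_1\}$ and $\frac12$ elsewhere, and put $D_a=Y_a=\mathbf 1\{H_a>H_{1-a}\}$. Each stratum is uniform on the appropriate triangle. The realized tier is equally likely to be the higher one, with density $2h$, or the lower one, with density $2(1-h)$. Hence $P(Y=1\mid H=h)=h$, while $H$, $Y$, and $D$ all depend on $A$.

These hypotheses are nevertheless restrictive. By Proposition 3.1, Assumption 2.3 is incompatible with the stronger label law $P(Y_a=1\mid H_0,H_1)=H_a$. For this reason, we prove Theorem 4.2(b) and Equation 2 without any label law.

The conclusion $\Delta>0$ itself does need Assumption 2.2. Under the perfect predictor, a stratum with $Y_0=Y_1=0$ has $\delta=-s|H_1-H_0|$, with conditional mean $-s/3$. Without Assumption 2.2, this stratum can have probability close to $1$, and then $\Delta<0$.

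## C Proof of Results

In this section, we prove the results of Sections 3 and 4. Throughout, $U$ and $V$ are independent and uniform on $(0,1]$.

### C.1 Proof for Proposition 3.1

*Proof.* All the density constants are at most $2$, so $H$ has a density bounded by $2$. For $0<\varepsilon<1$, Assumption 2.2 gives
$$P(Y=1,\ H<\varepsilon)=\mathbb E\big[H\,\mathbf 1\{H<\varepsilon\}\big]\le\varepsilon^2,$$
$$P(Y=0,\ H>1-\varepsilon)=\mathbb E\big[(1-H)\,\mathbf 1\{H>1-\varepsilon\}\big]\le\varepsilon^2.$$

Suppose that a stratum $S$ has density $c>0$ on the triangle $\{H_a<H_b\}$, where $\{a,b\}=\{0,1\}$. The parts of this triangle where $H_a<\varepsilon$ and where $H_b>1-\varepsilon$ each have area $\varepsilon-\varepsilon^2/2\ge\varepsilon/2$. Recall that $A$ is independent of $E$. If $Y_a=1$ on $S$, the first probability above is therefore at least $\pi_aP(S)\,c\,\varepsilon/2$. If $Y_b=0$ on $S$, the second is at least $\pi_bP(S)\,c\,\varepsilon/2$. Either bound exceeds $\varepsilon^2$ for small $\varepsilon$, so $Y_a=0$ and $Y_b=1$ on $S$.

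Ties, and triangles of density zero, have probability zero. ∎

### C.2 Proof for Proposition 3.2

*Proof.* The variable $\min\{1,mV\}$ is uniform with probability $1/m$ and equals $1$ otherwise. Its mean distance from a fixed $x\in[0,1]$ is thus
$$\frac1m\cdot\frac{x^2+(1-x)^2}2+\Big(1-\frac1m\Big)(1-x)=1-x+\frac{x^2-\frac12}m.$$
Averaging over $X$ gives Equation 1. ∎

### C.3 Proof for Theorem 4.1

*Proof.* We have $\min\{1,x\}=\min\{1,y\}$ exactly when $x=y$ or $x,y\ge1$. Taking $x=M_0H_0$ and $y=M_1H_1$ gives the equivalence.

Suppose that (C) holds and (R) fails. Then $M_a\ge1/H_a\ge1$ for both $a$. The multipliers are not both $1$, since that would force $H_0=H_1=1$ and hence (R). So $M_0+M_1>2$, and in particular $s>0$. This excludes the pair $(0,0)$, whose multiplier is $1-s$. It also excludes the combination of $(1,0)$ with $(0,1)$, whose multipliers sum to $2$. If the pairs differ, one is therefore $(1,1)$ and the other is $(1,0)$ or $(0,1)$. The latter has multiplier $1\pm(\alpha_D-\alpha_Y)\ge1$, which gives (i) or (ii).

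For the last claim, (R) confines $(H_0,H_1)$ to finitely many fixed lines, which have probability zero. Condition (C) fails whenever $\min\{H_0,H_1\}<\frac1{1+s}$. Hence $P(H_0'\ne H_1')>0$ for every policy. ∎

### C.4 Proof for Theorem 4.2

*Proof (sketch).* When the labels are ordered like the tiers, the update pushes the tiers apart. This gives (a), and reduces (b) to the uniform distribution on the square.

*Proof (full).* The multiplier is $1-s$ for label $0$ and $1+s$ for label $1$. If $H_a\le H_b$, $Y_a=0$, and $Y_b=1$, then $H_a'=(1-s)H_a$ and $H_b'\ge H_b$. Consequently,
$$\delta\ge sH_a.\tag{3}$$

(a) By Proposition 3.1, Equation 3 applies almost surely.

(b) By symmetry between the groups, let $(Y_0,Y_1)=(0,1)$ on $S$. The conditional density of $(H_0,H_1)$ at $(u,v)$ is
$$\gamma\cdot1+(1-\gamma)\cdot2\,\mathbf 1\{u\le v\}.$$
This is a mixture of the uniform law on the square and the uniform law on the triangle $\{u\le v\}$. Under the triangle law, $H_0$ has mean $\frac13$, so $\delta$ has mean at least $s/3$ by Equation 3. Under the square law, Equation 1 with $X=(1-s)U$ and $m=1+s$ shows that $\delta$ has mean
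$$1-\frac{1-s}2+\frac{\frac13(1-s)^2-\frac12}{1+s}-\frac13=\frac{5s^2}{6(1+s)}.$$
Weighting the square by $\gamma$ and the triangle by $1-\gamma$ proves the claim. ∎

### C.5 Proof for Theorem 4.3

*Proof (sketch).* Both tiers undergo the same map, so the density constants drop out and Equation 1 applies.

*Proof (full).* On each stratum $M_0=M_1$, so $\delta$ is a symmetric function of $(H_0,H_1)$ and has the same integral over both triangles. Since the density constants sum to $2$, we may compute its conditional mean with $(U,V)$ in place of $(H_0,H_1)$.

If the common decision is $0$, then $\delta=-\alpha|U-V|$, with mean $-\alpha/3$.

If it is $1$, put $m=1+\alpha$ and $X=\min\{1,mU\}$. This variable is uniform with probability $1/m$ and equals $1$ otherwise, so $\mathbb E[X]=1-\frac1{2m}$ and $\mathbb E[X^2]=1-\frac2{3m}$. By Equation 1, the mean of $\delta$ is
$$\frac1m-\frac2{3m^2}-\frac13=\frac{\alpha(1-\alpha)}{3(1+\alpha)^2}.$$

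Weighting these two means by $p_0$ and $p_1$ gives Equation 2. Since
$$\frac{1-\alpha}{(1+\alpha)^2}=\frac{1-\alpha^2}{(1+\alpha)^3}\le\frac1{(1+\alpha)^3},$$
its right-hand side is negative when $p_1<(1+\alpha)^3p_0$. Under Assumption 2.2, Proposition 3.1 gives $Y_0\ne Y_1$ almost surely, so its left-hand side is $\Delta$. ∎
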